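# Mean-variance portfolio selection with forced and voluntary exit-times in a regime-switching market

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keykhaei found the multi-period mean-variance frontier of a regime-switching market with an exogenous exit-time. We extend his theorem to forced exits whose probability depends on the regime and on wealth, and to an investor who may also leave voluntarily. The minimum variance is given by a recursion followed by a scalar concave maximization. It is attained by one coin toss between two feedback strategies.

We then determine the frontier over long horizons. For this part the market is time-homogeneous and irreducible, and return vectors are independent of the next regime and have continuous densities with a mild tail bound. The forced exit-time $\tau$ is exogenous and voluntary exit is unrestricted. If a certain spectral radius is below one, the minimum variance at a fixed nonzero mean has exact order $\min_r\{r^{-2}+\mathrm P(\tau\le r)\}$, uniformly over all laws of $\tau$. For laws with a scaling limit we also identify the leading constant. Without voluntary exit, or with spectral radius at least one and unbounded portfolio returns, this variance stays bounded away from zero.

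**Mathematics Subject Classification.** 90C39, 91G10, 60G40.

**Keywords.** Mean-variance portfolio selection, regime-switching, endogenous exit-time, Lagrange duality, optimal stopping.

## Introduction

Li and Ng [15] solved the multi-period version of the mean-variance (M-V) problem of Markowitz [16] for independent returns and a fixed horizon. Wu and Li [20] allowed Markov regimes and an exogenous random exit-time, and Wu, Zeng and Yao [21] let the exit probability depend on the regime. Keykhaei [12] treated a non-homogeneous market in which every asset may be risky. His main result, Theorem 2.5, gives an affine optimal strategy and a parabolic efficient frontier.

A continuous-time model with regimes and a random horizon is solved in [4]. Černý, Czichowsky and Kallsen [3] describe the frontier of a general semimartingale market without a riskless asset. By stopping the prices, their framework accommodates exit-times determined by the market.

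In all these models the investor has no influence on the exit-time. The attainable payoffs then form an affine space, which is why the frontier is a parabola. Keykhaei notes that exit has endogenous as well as exogenous causes, but his theorem covers only the latter.

Endogenous exit has been studied in other settings. Karatzas and Wang [10] combine portfolio choice and stopping for expected utility. Pedersen and Peskir [19] and Christensen and Lindensjö [5] study M-V stopping of a given price process, without portfolio choice. Yang [22] optimizes a deterministic terminal date in a continuous-time M-V model. We know of no earlier description of the multi-period frontier when the portfolio and a stopping time are chosen together.

This paper has three main results.

1. Theorem 2.3 solves the problem with a wealth-dependent forced exit and a voluntary exit, for every finite horizon $T$, under the moment conditions of [12]. It contains Theorem 2.5 of [12]. The solution is recursive rather than in closed form, and the minimum variance need not be convex in the mean.

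2. Under the homogeneity, density and exit assumptions (A1)–(A3) of Section 3, Theorem 3.3 gives the order of the minimum variance for every law of the forced exit-time, provided a spectral radius $\lambda$ is below one. This threshold is sharp when portfolio returns are unbounded.

3. Under the same assumptions and $\lambda<1$, Theorem 3.9 gives the exact limiting frontier for exit laws with a scaling limit. The minimum variance at mean $\mu\neq0$ is asymptotic to
$$\frac{9\mu^2}{4\Lambda^2T^2}\qquad\text{or}\qquad \mu^2\Big(\frac{3h}{4a_*}\Big)^{2/3}.$$
The first holds when there is no forced exit before $T$ and $T\to\infty$. The second holds for a constant hazard $h\to0$ with $Th^{1/3}\to\infty$. The constants $\Lambda$ and $a_*$ come from one average-reward problem that depends only on the market.

In the same markets, the variance in Keykhaei's model never falls below a fixed multiple of $\mu^2$. Voluntary exit therefore improves that frontier by an unbounded factor.

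We use the Lagrange duality method as in [12]. Mixing two Lagrangian optimizers is a standard device for constrained Markov decision processes [2]. Limiting differential equations for stopping values go back to Moser [17] and were developed for uncontrolled sequences in [8, 13, 14]. Our block argument is in the spirit of the perturbed test function method [7]. The additional difficulty here is that the stopped sequence is controlled, with unbounded states and controls.

Section 1 states the model and Section 2 solves it. Section 3 treats long horizons. Section 4 discusses special cases and Section 5 gives an example.

## 1. Problem formulations

There are $d\ge2$ assets and a finite set $S$ of regimes. Let $X_n$ be the regime at time $n$, with $X_0=i_0$. Let $R_n\in\mathbb R^d$ be the vector of gross returns from $n$ to $n+1$. A prime denotes transposition, and $\mathbf 1=(1,\dots,1)'$.

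The information $\mathcal F_n$ is generated by $X_0,\dots,X_n$, $R_0,\dots,R_{n-1}$ and an independent uniform variable $U_0$, called the coin. Given $\mathcal F_n$, the law of $(R_n,X_{n+1})$ depends only on $n$ and $X_n$. We write $\mathbb E_{n,i}$ for expectation under this law when $X_n=i$. As in [12], $\mathbb E_{n,i}[R_nR_n']$ is finite and positive definite, and $\mathbb E_{n,i}[R_n]$ is not a multiple of $\mathbf 1$.

A *portfolio sequence* consists of square-integrable, $\mathcal F_n$-measurable holdings $u_n\in\mathbb R^d$ with
$$\mathbf 1'u_n=W_n,\qquad W_{n+1}=R_n'u_n .$$
The investor starts with $W_0=w_0>0$.

Let $h_n(i,\cdot):\mathbb R\to[0,1]$ be continuous hazards, with $h_T=1$. Let $U_1,\dots,U_T$ be independent uniform variables, independent of $\mathcal F_T$. The *forced exit-time* is
$$\tau=\min\{n\ge1:U_n\le h_n(X_n,W_n)\}.$$

Fix a set $D\subseteq\{1,\dots,T-1\}\times S$ of dates and regimes at which leaving is permitted. A *voluntary exit-time* is an $(\mathcal F_n)$-stopping time $\rho\in\{1,\dots,T\}$ with $(\rho,X_\rho)\in D$ on $\{\rho<T\}$. A *strategy* is a pair $(u,\rho)$, and its payoff is $W_{\rho\wedge\tau}$. We assume that $\mathrm P(\tau=T)>0$ for at least one strategy.

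The three problems are
$$P(\mu):\ \min\ \mathbb V\mathrm{ar}[W_{\rho\wedge\tau}]\quad\text{s.t. }\mathbb E[W_{\rho\wedge\tau}]=\mu,$$
$$P(\sigma):\ \max\ \mathbb E[W_{\rho\wedge\tau}]\quad\text{s.t. }\mathbb V\mathrm{ar}[W_{\rho\wedge\tau}]=\sigma^2,$$
$$P(\omega):\ \max\ \mathbb E[W_{\rho\wedge\tau}]-\omega\,\mathbb V\mathrm{ar}[W_{\rho\wedge\tau}]\qquad(\omega>0).$$

The value of $P(\mu)$ is denoted by $\mathcal V(\mu)$. A *feedback strategy* is one whose holdings and exit decision at time $n$ are Borel functions of $(X_n,W_n)$. The letter $K$ denotes a positive constant that may change from line to line.

## 2. Lagrange duality approach

### 2.1. Auxiliary problem

For a strategy with mean $\mu$ and any $c\in\mathbb R$,
$$\mathbb V\mathrm{ar}[W_{\rho\wedge\tau}]=\mathbb E(W_{\rho\wedge\tau}-c)^2-(\mu-c)^2. \tag{2.1}$$
The auxiliary problem $A(c)$ is to minimize $\mathbb E(W_{\rho\wedge\tau}-c)^2$ over all strategies. Put $V_T(i,w;c)=(w-c)^2$ and define backwards
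$$
\begin{aligned}
H_n(i,u;c)&=\mathbb E_{n,i}V_{n+1}(X_{n+1},R_n'u;c),\\
C_n(i,w;c)&=\min_{\mathbf 1'u=w}H_n(i,u;c),\\
V_n(i,w;c)&=h_n(i,w)(w-c)^2+\big(1-h_n(i,w)\big)
\begin{cases}\min\{(w-c)^2,C_n(i,w;c)\},&(n,i)\in D,\\ C_n(i,w;c),&(n,i)\notin D.\end{cases}
\end{aligned}\tag{2.2}
$$
If the hazards do not depend on wealth, induction gives
$$C_n(i,w;c)=c^2C_n(i,w/c;1)\qquad(c\ne0), \tag{2.3}$$
so one recursion serves all targets.

### 2.2. Solution to the auxiliary problem

**Lemma 2.1.** *Each function $f=V_n$ or $f=C_n$ is continuous in $(w,c)$, and $f-c^2$ is concave in $c$. For some $\alpha>0$,*
$$\alpha w^2-c^2\le f\le K(w^2+c^2).$$
*The minimum over $u$ in (2.2) is attained, and every minimizer satisfies $|u|\le K(|w|+|c|)$.*

*Proof.* The function $(w-c)^2$ has the stated properties of $f$. They are preserved by minima, and by convex combinations whose weights are continuous in $w$ and independent of $c$.

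Suppose they hold for $V_{n+1}$. Then $H_n$ is continuous by dominated convergence, and $H_n-c^2$ is concave in $c$. Positive definiteness gives $\tilde\alpha|u|^2-c^2\le H_n\le K(|u|^2+c^2)$ with $\tilde\alpha>0$. So minimizers exist, and comparison with $u=w\mathbf 1/d$ bounds them. The maximum theorem and $|u|^2\ge w^2/d$ give the properties for $C_n$, and hence for $V_n$. □

For $e=\pm1$ write $\partial_ef(c)=\lim_{t\downarrow0}(f(c+et)-f(c))/t$. We use two standard facts.

- *Danskin's theorem* [1, Prop. B.25]. Let $f(u,c)$ be jointly continuous and concave in $c$, with $u$ in a compact set. Then $\partial_e\min_uf$ is the minimum of $\partial_ef(u,c)$ over the minimizing $u$.
- A Borel subset of a product of Polish spaces with nonempty compact sections has a Borel selector [11, Thm. 18.18].

**Theorem 2.2.** *The value of $A(c)$ is $C_0(i_0,w_0;c)$. For each $e=\pm1$ it is attained by a feedback strategy $\pi^e(c)$ with mean*
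$$\mu^e(c)=c-\tfrac e2\,\partial_eC_0(i_0,w_0;c). \tag{2.4}$$

*Proof.* Abbreviate $h_n=h_n(X_n,W_n)$. For every strategy and every Borel $f$ of at most quadratic growth,
$$\mathbb Ef(W_{\rho\wedge\tau})=\mathbb E\sum_{n=1}^T\prod_{k<n}(1-h_k)\,1_{\{\rho\ge n\}}\big[h_n+(1-h_n)1_{\{\rho=n\}}\big]f(W_n).$$
Take $f(w)=(w-c)^2$ and condition backwards in time. This shows that the loss is at least $C_0$, with equality for any strategy that attains all the minima in (2.2).

We now break ties. Concavity and the quadratic bounds allow differentiation under the expectation, so $\partial_eH_n=\mathbb E_{n,i}\partial_eV_{n+1}$. Also $\partial_eH_n$ is lower semicontinuous in $u$, because $\partial_e(H_n-c^2)$ is a supremum of continuous difference quotients. By Danskin's theorem, the Borel set
$$\{(w,u):\mathbf 1'u=w,\ H_n=C_n,\ \partial_eH_n=\partial_eC_n\}$$
has nonempty compact sections. Choose the holdings by a Borel selector. They are square-integrable by Lemma 2.1.

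At $(n,i)\in D$, leave if $(w-c)^2<C_n$ and stay if $(w-c)^2>C_n$. In case of equality, choose the alternative with the smaller $\partial_e$.

The resulting strategy is optimal. Under it, $\partial_eV_n$ satisfies the same linear backward recursion as the conditional expectation of $-2e(W_{\rho\wedge\tau}-c)$, with the same terminal value. This gives (2.4). □

### 2.3. Solution to problems $P(\mu)$, $P(\sigma)$ and $P(\omega)$

**Theorem 2.3.** *For every $\mu\in\mathbb R$,*
$$\mathcal V(\mu)=\max_{c\in\mathbb R}\big\{C_0(i_0,w_0;c)-(\mu-c)^2\big\}. \tag{2.5}$$
*The function being maximized is concave, and any maximizer $c^*$ satisfies $\mu^-(c^*)\le\mu\le\mu^+(c^*)$. Problem $P(\mu)$ is solved by choosing at time $0$ between $\pi^-(c^*)$ and $\pi^+(c^*)$, with probabilities that give mean $\mu$. The efficient frontier consists of the points $(\mu,\mathcal V(\mu))$ such that $\mathcal V(\tilde\mu)>\mathcal V(\mu)$ for all $\tilde\mu>\mu$.*

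*Proof.* Denote the function in braces by $F(c)$. It is concave by Lemma 2.1, and $\mathcal V(\mu)\ge F(c)$ by (2.1).

Every real number is an attainable mean. To see this, take a strategy with $\rho=T$ and $\mathrm P(\tau=T)>0$. Choose $v(i)$ with $\mathbf 1'v(i)=0$ and $\mathbb E_{T-1,i}[R_{T-1}'v(i)]=1$. Adding $tv(X_{T-1})$ to $u_{T-1}$ leaves $\tau$ unchanged and adds $t\,\mathrm P(\tau=T)$ to the mean.

A strategy whose payoff has first two moments $m_1,m_2$ gives $F(c)\le m_2-\mu^2+2c(\mu-m_1)$. Taking $m_1$ on either side of $\mu$ shows that $F(c)\to-\infty$ as $|c|\to\infty$. So a maximizer $c^*$ exists.

By (2.4), $0\ge\partial_eF(c^*)=2e(\mu-\mu^e(c^*))$ for both signs. The stated mixture therefore exists. It has mean $\mu$ and loss $C_0(i_0,w_0;c^*)$, so its variance is $F(c^*)$. The last assertion follows from the definition of efficiency. □

**Corollary 2.4.** *Suppose all conditional covariance matrices of the returns are nonsingular.*

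(I) *For $\sigma^2\ge\min\mathcal V$, problem $P(\sigma)$ is solved by the solution of $P(\mu)$ with the largest $\mu$ satisfying $\mathcal V(\mu)\le\sigma^2$.*

(II) *The function $c-\omega C_0(i_0,w_0;c)$ has a maximizer $c$, and both $\pi^\pm(c)$ solve $P(\omega)$.*

*Proof.* For $\alpha>0$ we have $\inf_u\mathbb E_{n,i}\min\{(R_n'u-1)^2,\alpha\}>0$. Otherwise $R_n'u_k\to1$ in probability along some sequence. A limit point of $u_k$ or of $u_k/|u_k|$ would then be a nonzero portfolio with constant return.

Backward induction now gives $C_0\ge\alpha c^2$ for some $\alpha>0$, so $\mathcal V(\mu)\ge\alpha\mu^2$. By (2.5), $\mathcal V(\mu)+\mu^2$ is finite and convex, so $\mathcal V$ is continuous. This proves (I). For (II), interchange the maximizations over strategies and over $c$ in
$$\mathbb EW-\omega\mathbb V\mathrm{ar}\,W=\max_c\big\{c-\tfrac1{4\omega}-\omega\mathbb E(W-c)^2\big\}.\qquad\square$$

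## 3. The efficient frontier over long horizons

Throughout this section we add three assumptions.

- **(A1)** The regime chain has a fixed irreducible transition matrix $Q$. Given $X_n=i$, the return $R_n$ is independent of $X_{n+1}$ and is distributed as a fixed vector $R(i)$.
- **(A2)** Each $R(i)$ has a continuous density $f_i(r)\le K(1+|r|)^{-d-\varepsilon_0}$, for some $\varepsilon_0>0$.
- **(A3)** The hazards depend only on time, and $D=\{1,\dots,T-1\}\times S$.

Assumption (A2) covers nondegenerate normal, lognormal and finite-variance Student returns. By (A3), $\tau$ is independent of the market. Put $p_n=\mathrm P(\tau=n)$ and $P_n=\mathrm P(\tau>n)$. From now on, constants $K$ depend only on $Q$ and the $f_i$.

Let
$$\kappa(i)=\min_{\mathbf 1'x=1}\mathbb E(R(i)'x)^2,$$
with minimizer $x(i)$. This is the quantity (2.3) of [12]. Define
$$\lambda=\text{spectral radius of }\operatorname{diag}(\kappa)\,Q .$$
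The condition $\lambda<1$ is the usual mean-square stability condition for jump linear systems [6], applied to the portfolio $x$.

Let $\xi$ be the positive right eigenvector for $\lambda$ [9], with $\min_i\xi(i)=1$, and put $\Phi(i,w)=\xi(i)w^2$. We write $(\hat X,\hat W)$ for the next regime and wealth when $u$ is held in regime $i$.

For $y\in[\frac12,\frac32]$, let $\ell(i,u,y)$ be the density of $R(i)'u$ at $y$, with $\ell(i,0,y)=0$. Put $\ell(i,u)=\ell(i,u,1)$.

### 3.1. The order of the minimum variance

**Lemma 3.1.**

(I) *The function $\ell$ is uniformly continuous and bounded by some $\bar\ell\ge1$. Moreover $e_*:=\inf_{i,u}\mathbb E(\hat W-1)^2>0$.*

(II) *There is $K_1\ge2$ such that $\ell(i,u)\le K_1|u|^{-1/2}$, and every portfolio sequence satisfies $\mathbb E[|u_{n+1}|^{-1/2}\mid\mathcal F_n]\le K_1|u_n|^{-1/2}$.*

(III) *If $\mathbf 1'u=w$, then $\mathbb E\Phi(\hat X,\hat W)\ge\lambda\Phi(i,w)$, with equality for $u=wx(i)$.*

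(IV) *There are $c_1,K_2>0$ and a feedback rule $u^\circ$, equal to $wx(i)$ for $|w|>1$, such that for $|w|\le1$ and $0<\delta\le\frac12$,*
$$\mathbb E\Phi(\hat X,\hat W)\le K_2,\qquad \ell(i,u^\circ)\ge c_1,\qquad \mathrm P(|\hat W-1|\le\delta)\ge c_1\delta .$$

*Proof.* Integrate $f_i$ over hyperplanes. For unit vectors $v$, the density of $R(i)'v$ at $t$ is then jointly continuous in $(v,t)$ and at most $K(1+|t|)^{-1-\varepsilon_0}$. Hence
$$\ell(i,u,y)\le K|u|^{\varepsilon_0}(|u|+y)^{-1-\varepsilon_0}.$$
So $\ell$ is continuous, including at $u=0$, and vanishes at infinity. Since $\mathrm P(|\hat W-1|\le1/(4\bar\ell))\le\frac12$, we get $e_*>0$. This proves (I).

The same density bound gives $\ell\le K|u|^{-1/2}$ and $\mathbb E|R(i)'u|^{-1/2}\le K|u|^{-1/2}$. Together with $|u_{n+1}|\ge|W_{n+1}|/\sqrt d$, this proves (II).

Part (III) follows from $\mathbb E\Phi(\hat X,\hat W)=(Q\xi)(i)\,\mathbb E(R(i)'u)^2$.

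For (IV), choose $r_i$, not a multiple of $\mathbf 1$, with $f_i(r_i)>0$. For $|w|\le1$ choose $u^\circ$ affine in $w$, with $\mathbf 1'u^\circ=w$ and $r_i'u^\circ=1$. Then $\ell(i,u^\circ)>0$, and compactness gives the bounds. □

Define
$$\Delta(p)=\min_{1\le r\le T}\big\{r^{-2}+\mathrm P(\tau\le r)\big\}.$$

**Lemma 3.2.** *If $\lambda<1$, then for all $i$, $w$ and $1\le r\le T$,*
$$K^{-1}\Delta(p)\le C_0(i,w;1)\le K\Big[r^{-2}+r^{-3}w^2+\sum_{n\le r}p_n(1+\lambda^nw^2)\Big]. \tag{3.1}$$

*Proof. Lower bound.* Given a strategy, let $r$ be the least integer with $\mathrm P(\rho\le r)\ge\frac12$. Put $\delta=1/(8\bar\ell r)$. With probability at most $\frac14$, some $W_n$ with $1\le n\le r$ lies within $\delta$ of $1$. So the loss is at least $\delta^2/4$.

For $n\le r$, the event $\{\rho\ge n\}$ lies in $\mathcal F_{n-1}$ and has probability above $\frac12$. So the loss is also at least
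$$\sum_{n\le r}p_n\,\mathbb E\big[1_{\{\rho\ge n\}}(W_n-1)^2\big]\ge\tfrac12e_*\mathrm P(\tau\le r).$$
Averaging the two bounds proves the claim.

*Upper bound.* Use the rule $u^\circ$. Put $\beta=4/(1-\lambda)$, and take an integer $t_0\ge\max\{6/(1-\lambda),\,4(\beta K_2+2)/c_1\}$. With $B=2t_0^3$, define
$$\varphi_t=B(t^{-2}+\beta t^{-3}\Phi)\qquad(t\ge t_0).$$
Then $\varphi_{t_0}\ge(w-1)^2$ and
$$\varphi_{t+1}\ge Bt^{-2}+Bt^{-3}\big(-2+\beta(1-3/t)\Phi\big).$$
We claim that
$$\mathbb E\min\{(\hat W-1)^2,\varphi_t(\hat X,\hat W)\}\le\varphi_{t+1}(i,w). \tag{3.2}$$

If $|w|>1$, the left side is at most $Bt^{-2}+B\beta t^{-3}\lambda\Phi$. Since $\beta(1-\lambda-3/t)\Phi\ge2$, (3.2) holds.

If $|w|\le1$, the minimum is at most $\varphi_t-\frac12Bt^{-2}$ on the event $|\hat W-1|\le t_0/(2t)$. So the left side is at most
$$Bt^{-2}+Bt^{-3}(\beta K_2-c_1t_0/4)\le Bt^{-2}-2Bt^{-3},$$
and (3.2) holds again.

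Let $\rho$ be the first $n\ge1$ with $(W_n-1)^2\le\varphi_{t_0+r-n}(X_n,W_n)$. Then $\rho\le r$, and (3.2) gives
$$\mathbb E(W_\rho-1)^2\le\varphi_{t_0+r}(i,w)\le K(r^{-2}+r^{-3}w^2).$$
The unstopped wealth satisfies $\mathbb EW_n^2\le K(1+\lambda^nw^2)$ by Lemma 3.1. The upper bound follows from
$$(W_{\rho\wedge\tau}-1)^2\le(W_\rho-1)^2+1_{\{\tau\le r\}}(W_\tau-1)^2.\qquad\square$$

**Theorem 3.3.** *Assume (A1)–(A3).*

(I) *If $\lambda<1$, then for every $T$, every exit law $p$ and every $\mu$,*
$$K^{-1}\mu^2\Delta(p)\le\mathcal V(\mu)\le K(\mu^2+w_0^2)\Delta(p).$$

(II) *If $\lambda\ge1$ and $R(i_0)'u$ is unbounded for every $u\ne0$, then $\inf_{T,p}\mathcal V(\mu)>0$ for every $\mu$.*

*Proof.* (I) For the lower bound, take $c=\mu$ in (2.5) and use (2.3) and (3.1).

The same two formulas give $C_0(i_0,w_0;c)\le A(c^2+w_0^2)$ with $A=K\Delta(p)$. For $A<1$,
$$\max_c\{Ac^2-(\mu-c)^2\}=A\mu^2/(1-A). \tag{3.3}$$
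This proves the upper bound when $A\le\frac12$. When $A>\frac12$, leave at time $1$. Mean $\mu$ is then attainable with variance at most $K(\mu^2+w_0^2)$, which suffices.

(II) By Lemma 3.1(III), $\Phi(X_n,W_n)$ is a submartingale. Hence $\mathbb E[W_{\rho\wedge\tau}^2\mid\mathcal F_1]\ge W_1^2/\bar\xi$, where $\bar\xi=\max\xi$. The conditional triangle inequality gives
$$\mathbb E(W_{\rho\wedge\tau}-\mu)^2\ge\mathbb E\big(\bar\xi^{-1/2}|R(i_0)'u_0|-|\mu|\big)_+^2 .$$
For deterministic $u_0$, the right side is continuous, coercive and positive on $\{\mathbf 1'u_0=w_0\}$. Its minimum there is positive and does not depend on $T$ or $p$. Conditioning on the coin covers random $u_0$. □

### 3.2. An average-reward problem

For the rest of Section 3, assume $\lambda<1$. For $a,b\ge0$, define the *score* of a $k$-period portfolio sequence, run without any exit, as
$$\mathbb E\sum_{n=0}^{k-1}\big[b\,\ell(X_n,u_n)-a(W_{n+1}-1)^2\big].$$
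The first term rewards chances of landing near the target. The second measures the damage from a forced exit.

Let $G_k(a,b)$ be the supremum of the score over all sequences and all initial $(i,w)$, with $G_0=0$. Define
$$\mathcal T_{a,b}\psi(i,w)=\inf_{\mathbf 1'u=w}\big\{a\,\mathbb E(\hat W-1)^2-b\,\ell(i,u)+\mathbb E\psi(\hat X,\hat W)\big\}.$$

For $\psi=Aw^2$ with $A\ge0$, the function $\mathcal T_{a,b}^k\psi$ is the infimum of $A\,\mathbb EW_k^2$ minus the score. One inequality follows by conditioning. For the other, restrict $u-wx(i)$ to increasing finite sets whose union is dense in $\mathbf 1^\perp$, and use monotone convergence. This also shows that the iterates are upper semicontinuous and that the coin is not needed.

Thus $G_k=\sup(-\mathcal T_{a,b}^k0)$, and the conditional score of any $k$ consecutive periods is at most $G_k$. So $G_k$ is subadditive in $k$, and $-ak\le G_k\le b\bar\ell k$. We may therefore define
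$$G(a,b)=\lim_k\frac{G_k(a,b)}k=\inf_k\frac{G_k(a,b)}k,\qquad g(a)=G(a,1),\qquad\Lambda=g(0). \tag{3.4}$$
The function $G$ is positively homogeneous. It is nondecreasing and $\bar\ell$-Lipschitz in $b$, and
$$G(\tilde a,b)\le G(a,b)-e_*(\tilde a-a)\qquad(\tilde a\ge a). \tag{3.5}$$

Also $\Lambda>0$. Indeed, under $u^\circ$ the expected increment of $\Phi$ is at most $-(1-\lambda)$ when $|w|>1$, and at most $K_2$ otherwise. Starting from $w=0$, the expected fraction of dates with $|W_n|\le1$ is therefore at least $(1-\lambda)/(1-\lambda+K_2)$. On those dates $\ell\ge c_1$.

The next three lemmas show that the rate $G$ can be approached from every initial state while keeping the final second moment small.

A *damped account* with initial value $z$ is an account that is always invested in $x(X_n)$. By Lemma 3.1(III), its value satisfies
$$\mathbb EZ_n^2\le K\lambda^nz^2. \tag{3.6}$$

**Lemma 3.4.** *Adding a damped account with initial value $z$ to a $k$-period sequence changes the score by at most*
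$$Ka\Big(1+\max_{n\le k}\mathbb EW_n^2+z^2\Big)+b\big(o(k)+K\log(1+z^2)\big),$$
*where $o(k)$ depends only on the market.*

*Proof.* For the quadratic part, sum the inequality
$$|(W_n-1+Z_n)^2-(W_n-1)^2|\le\lambda^{n/2}(W_n-1)^2+(1+\lambda^{-n/2})Z_n^2$$
and use (3.6).

For each $\delta>0$, uniform continuity bounds the change in $\ell$ at time $n$ by $\delta+\min\{\bar\ell,K_\delta Z_n^2\}$. By (3.6), the expected sum is at most $\delta k+\tilde K_\delta+K\log(1+z^2)$. Finally $\inf_\delta(\delta k+\tilde K_\delta)=o(k)$. □

**Lemma 3.5.** *Fix $a,b\ge0$. There are $k$-period sequences, starting from zero wealth in regimes $i_k$, such that with $M_k=\max_{n\le k}\mathbb EW_n^2$,*
$$\text{score}\ge kG(a,b)-o(k),\qquad aM_k=o(k),\qquad\log(1+M_k)=o(k). \tag{3.7}$$

*Proof.* It suffices to obtain (3.7) with some deterministic initial wealth $W_0$. Adding a damped account with $z=-W_0$ then preserves (3.7), by Lemma 3.4. The case $a=b=0$ is trivial. Otherwise, start from a sequence with score at least $G_k-1\ge kG-1$. Note that $G_j=jG+o(k)$ uniformly for $j\le k$.

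*Case $a>0$.* Isolating the period that ends at $n$ gives
$$kG-1\le G_{n-1}+b\bar\ell-a\,\mathbb E(W_n-1)^2+G_{k-n}.$$
Hence $\mathbb EW_n^2=o(k)$ uniformly for $1\le n\le k$. Also $W_0^2\le\mathbb EW_1^2/\min\kappa$.

*Case $a=0$.* We may take $b=1$. Fix $\delta\in(0,1)$. Let $\nu$ be the first $n<k$ with $|u_n|>K_1^{4\delta k}$, and let $\nu=k$ if there is none. We bound the score in three parts.

First, cover the periods before $\nu$ by consecutive blocks of length $r=\lceil\sqrt k\rceil$. Whether a block starts before $\nu$ is known at its start. These periods therefore contribute at most $(1+\mathbb E\nu/r)G_r=\Lambda\mathbb E\nu+o(k)$.

Second, by Lemma 3.1(II), period $\nu+j$ contributes at most $K_1^{j+1-2\delta k}$. So the periods with $0\le j<\delta k$ contribute $o(1)$ in total.

Third, the remaining periods contribute at most $\Lambda\mathbb E(k-\nu-\delta k)_++o(k)$.

Adding the three parts gives
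$$\Lambda k-1\le\Lambda k-\Lambda\,\mathbb E\min\{k-\nu,\delta k\}+o(k).$$
Since $\Lambda>0$ and $\min\{k-\nu,\delta k\}\ge\delta(k-\nu)$, we get $\mathbb E(k-\nu)=o(k)$.

Now replace $u_n$ by $W_nx(X_n)$ for $n\ge\nu$. This loses at most $\bar\ell\,\mathbb E(k-\nu)=o(k)$ of the score. For large $k$ we have $\mathrm P(\nu>0)>0$, so $|W_0|\le\sqrt d\,K_1^{4\delta k}$. The bound on the holdings before $\nu$, together with (3.6), gives $M_k\le KkK_1^{8\delta k}$. Letting $\delta\to0$ sufficiently slowly proves (3.7). □

**Lemma 3.6.** *The function $G$ is continuous on $[0,\infty)^2$, and $G_k/k\to G$ uniformly on bounded sets. Given $M,\varepsilon>0$, the following holds for all large $k$. For all $a,b\in[0,M]$ and every initial $(i,w)$, some $k$-period sequence satisfies*
$$\text{score}\ge k\big(G(a,b)-\varepsilon\big)-KMw^2,\qquad\mathbb EW_k^2\le1+\tfrac12w^2. \tag{3.8}$$

*Proof.* First fix $(a,b)$. Take a small $\delta>0$ and put $j=\lceil\delta k\rceil$. Take the sequence of length $k-2j$ from Lemma 3.5.

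Start with zero wealth, and hold nothing until the chain visits the initial regime of that sequence. If this happens by time $j$, run the sequence and then keep the proceeds in a damped account. Otherwise hold nothing throughout. By irreducibility, the second case has probability $o(1)$.

By (3.6) and (3.7), the score is at least $kG-2j(|G|+2a)-o(k)$. Also $a\max_n\mathbb EW_n^2=o(k)$. At least the last $j$ periods are damped, so $\mathbb EW_k^2\le K\lambda^je^{o(k)}\to0$.

Now add a damped account with initial value $w$. Lemma 3.4, (3.6) and $\log(1+w^2)\le w^2$ give (3.8) at this $(a,b)$, provided $\delta$ was small enough.

For $a>0$, continuity follows from $G(a,b)=aG(1,b/a)$. For $a=0$, repeat the sequence just built for $(0,b)$, starting from $w=0$. At the start of each repetition $\mathbb EW^2\le2$. Each repetition is a fixed sequence, depending on the regime, plus a damped account. So its sum of $\mathbb E(W_n-1)^2$ is bounded by some finite $N_k$. Hence, for $a>0$,
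$$G(a,b)\ge G(0,b)-\varepsilon-(2KM+aN_k)/k.$$
Let $a\downarrow0$, then $k\to\infty$, then $\varepsilon\downarrow0$. With (3.5) and the Lipschitz property in $b$, this proves continuity.

The functions $G_k/k$ are monotone in each variable and have a continuous limit, so they converge locally uniformly. To make (3.8) uniform, use a fine finite grid in $[0,M]^2$, rounding $a$ up and $b$ down. □

### 3.3. The limiting frontier

Consider horizons $T_m$ and exit laws $p^{(m)}$, indexed by a sequence of scales $m\to\infty$. We assume:

- **(A4)** $T_m/m\to\theta\in(0,\infty]$, and there is a continuous $\eta\ge0$ on $[0,\theta)$ such that
$$\max_{1\le n\le sm}\big|m^3p_n^{(m)}-\eta(n/m)\big|\to0\qquad\text{for each }s<\theta.$$
If $\theta=\infty$, then $\int_0^\infty\eta=\infty$.

The limit is governed by the scalar equation
$$\dot z(t)=-\tfrac23\,g\big(\tfrac34\eta(t)z(t)^3\big). \tag{3.9}$$

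**Lemma 3.7.** *For $0<s<\theta$ and each terminal value $z(s)\ge0$, equation (3.9) has a unique solution on $[0,s]$, and it is positive on $[0,s)$. If $z_1(s)\le z_2(s)$, then*
$$0\le z_2(0)-z_1(0)\le\min\Big\{z_2(s)-z_1(s),\ \Big(e_*\int_0^s\eta\Big)^{-1/2}\Big\}. \tag{3.10}$$
*If $z^s$ denotes the solution with $z^s(s)=0$, then $z_*:=\lim_{s\uparrow\theta}z^s(0)$ exists in $(0,\infty)$.*

*Proof.* Extend $g$ by the value $\Lambda$ to negative arguments. In reversed time, a solution grows at rate at most $2\Lambda/3$, and it is increasing whenever it is near zero. Peano's theorem therefore gives existence and positivity.

If $y=z_2-z_1>0$, then (3.5) gives
$$\dot y\ge\tfrac12e_*\eta(z_2^3-z_1^3)\ge\tfrac12e_*\eta y^3.$$
This implies uniqueness, ordering and (3.10). By ordering, $z^s(0)$ is nondecreasing in $s$. It is at most $2\Lambda\theta/3$ if $\theta<\infty$, and it is bounded by (3.10) if $\theta=\infty$. □

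Put $J_n(i,w)=P_nC_n(i,w;1)$, suppressing $m$. For $n<T$, recursion (2.2) reads $J_{n-1}=\mathcal B_nJ_n$, with the monotone operator
$$\mathcal B_n\varphi(i,w)=\inf_{\mathbf 1'u=w}\mathbb E\big[p_n(\hat W-1)^2+\min\{P_n(\hat W-1)^2,\varphi(\hat X,\hat W)\}\big].$$

**Lemma 3.8.** *Fix $s<\theta$, $k$ and $\psi=Aw^2$ with $A\ge0$. For $y\in\mathbb R$ put $b=\frac43y_+^{3/2}$. Let $a^-$ and $a^+$ be the least and greatest of $m^3p_{n+1},\dots,m^3p_{n+k}$. Then*
$$\mathcal T^k_{a^-,b}\psi-o(1)\le m^3\Big[\mathcal B_{n+1}\cdots\mathcal B_{n+k}\Big(\frac y{m^2}+\frac\psi{m^3}\Big)-\frac y{m^2}\Big]\le\mathcal T^k_{a^+,b}\psi+o(1),$$
*uniformly in $(i,w)$, in $n+k\le sm$ and in bounded $y$.*

*Proof.* Let $\varphi=m^{-2}y+m^{-3}\chi$, where $\chi$ is Borel and $|\chi|\le M(1+w^2)$. Write
$$\min\{P_j(w-1)^2,\varphi\}=\varphi-\big(\varphi-P_j(w-1)^2\big)_+ .$$
For $j\le sm$ we have $P_j=1-O(m^{-2})$. Put $v=m(w-1)$. Since $1+w^2\le3+2v^2/m^2$,
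$$\big|m^2\big(\varphi-P_j(w-1)^2\big)-(y-v^2)\big|\le O(m^{-1})(1+v^2).$$
So the positive part vanishes outside a fixed bounded range of $v$. On that range, $m(\hat W-1)$ has density $m^{-1}(\ell(i,u)+o(1))$, uniformly in $(i,u)$, by Lemma 3.1(I).

Since $\int(y-v^2)_+\,dv=b$, it follows that
$$\mathbb E\big(\varphi-P_j(\hat W-1)^2\big)_+=m^{-3}\big(b\,\ell(i,u)+o(1)\big).$$
Therefore $\mathcal B_j\varphi=m^{-2}y+m^{-3}(\mathcal T_{m^3p_j,b}\chi+o(1))$.

Apply this $k$ times. The operators $\mathcal T_{a,b}$ are monotone, nondecreasing in $a$, and commute with the addition of constants. For bounded $a$ and $b$, their first $k$ iterates on $\psi$ obey a common quadratic bound. □

**Theorem 3.9.** *Assume (A1)–(A4) and $\lambda<1$. Then for every $\mu$, $w_0$ and $i_0$,*
$$\lim_{m\to\infty}m^2\,\mathcal V(\mu)=\mu^2/z_*^2 .$$

*Proof.* By homogeneity of $G$, a positive function $z$ solves (3.9) exactly when $U=z^{-2}$ solves
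$$\dot U=G\big(\eta(t),\tfrac43U^{3/2}\big). \tag{3.11}$$
Fix $s\in(0,\theta)$ and $\varepsilon>0$. For a block length $k$ chosen below, put $n_m=k\lfloor sm/k\rfloor$. Lemma 3.2 applies to $C_n$, with the conditional exit law $(p_{n+j}/P_n)_j$.

*Step 1: upper bound for $J_0$.* Use (3.1) with $r=\lfloor s_1m\rfloor$, where $0<s_1<\theta-s$. This gives a constant $A_s$ such that, for large $m$,
$$J_n\le A_s(m^{-2}+m^{-3}w^2)\qquad(n\le sm).$$
Let $U$ solve (3.11) with $U(s)=A_s+1$, and put $Y(t)=U(t)+\varepsilon(s-t)$. Choose $M$ larger than the maxima of $\eta$ and $\frac43Y^{3/2}$ on $[0,s]$. Put $A=\max\{A_s,2KM\}$, with $K$ from (3.8).

By Lemma 3.6, we can fix $k$ so large that
$$\mathcal T^k_{a,b}(Aw^2)\le-k\big(G(a,b)-\varepsilon/2\big)+Aw^2\qquad(a,b\in[0,M]).$$
We claim that for large $m$ and $n=n_m,n_m-k,\dots,0$,
$$J_n\le m^{-2}Y(n/m)+Am^{-3}w^2. \tag{3.12}$$
This holds at $n_m$. Suppose it holds at $n+k$, and put $t=(n+k)/m$. Lemma 3.8, continuity of $G$ and $Y\ge U$ give
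$$J_n\le m^{-2}\Big[Y(t)-\frac km\big(\dot U(t)-\varepsilon/2-o(1)\big)\Big]+Am^{-3}w^2.$$
On the other hand,
$$Y(t-k/m)=Y(t)-\frac km\big(\dot U(t)-\varepsilon+o(1)\big).$$
All errors are uniform in $n$, so (3.12) follows.

By Lemma 3.7, $U(0)\le z^s(0)^{-2}$. Hence, for large $m$,
$$m^2J_0(i,w)\le z^s(0)^{-2}+\varepsilon s+Aw^2/m. \tag{3.13}$$

*Step 2: lower bound for $J_0$.* Fix $\delta>0$. Let $U$ solve (3.11) with
$$U(s)=\begin{cases}K^{-1}(\theta-s)^{-2},&\theta<\infty,\\ \delta/2,&\theta=\infty,\end{cases}$$
where $K$ is from (3.1). Put $Y(t)=U(t)-\delta-\varepsilon(s-t)$. Fix $k$ such that $G_k/k\le G+\varepsilon/2$ on the bounded range of parameters involved.

For large $m$ we have $J_{n_m}\ge m^{-2}Y(n_m/m)$. If $\theta<\infty$, this follows from $J_n\ge P_nK^{-1}(T_m-n)^{-2}$. If $\theta=\infty$, it follows from $J_n\ge0$.

Suppose $J_{n+k}\ge m^{-2}Y(t)$, where $t=(n+k)/m$. Apply Lemma 3.8 with $\psi=0$. Since $\mathcal T^k_{a,b}0\ge-G_k(a,b)$ and $Y\le U$,
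$$m^2J_n\ge Y(t)-\frac km\big(\dot U(t)+\varepsilon/2+o(1)\big)\ge Y(n/m).$$
By induction,
$$\liminf_m\ m^2\inf_{i,w}J_0(i,w)\ge U(0)-\delta-\varepsilon s.$$

By (3.10), the difference $U(0)^{-1/2}-z^s(0)$ is at most $\sqrt K(\theta-s)$ if $\theta<\infty$, and at most $(e_*\int_0^s\eta)^{-1/2}$ if $\theta=\infty$. Let $\varepsilon,\delta\downarrow0$ and then $s\uparrow\theta$. We obtain
$$\liminf_m\ m^2\inf_{i,w}J_0(i,w)\ge z_*^{-2}. \tag{3.14}$$

*Step 3: the frontier.* Taking $c=\mu$ in (2.5) and using (2.3) and (3.14) gives $\liminf m^2\mathcal V(\mu)\ge\mu^2/z_*^2$. By (2.3), (3.13) and continuity at $c=0$,
$$C_0(i_0,w_0;c)\le m^{-2}\big(z^s(0)^{-2}+\varepsilon s\big)c^2+Am^{-3}w_0^2\qquad\text{for all }c.$$
Now (2.5) and (3.3) give $\limsup m^2\mathcal V(\mu)\le\mu^2(z^s(0)^{-2}+\varepsilon s)$. Let $\varepsilon\downarrow0$ and then $s\uparrow\theta$. □

By (3.5), continuity and $\Lambda>0$, the function $g$ has a unique zero $a_*>0$.

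**Corollary 3.10.** *Assume (A1)–(A3), $\lambda<1$ and $\mu\ne0$.*

(I) *If $\tau=T\to\infty$, then $\mathcal V(\mu)\sim9\mu^2/(4\Lambda^2T^2)$.*

(II) *If the hazard before $T$ is a constant $h\to0$ and $Th^{1/3}\to\infty$, then $\mathcal V(\mu)\sim\mu^2\big(3h/(4a_*)\big)^{2/3}$.*

(III) *If $\mathrm P(\tau\le n)=(n/T)^\gamma$ with fixed $\gamma\ge1$ and $T\to\infty$, then $\mathcal V(\mu)\sim\mu^2z_*^{-2}\,T^{-2\gamma/(\gamma+2)}$, where $z_*$ corresponds to $\eta(t)=\gamma t^{\gamma-1}$ and $\theta=\infty$.*

*Proof.* In (I), take $m=T$, $\theta=1$ and $\eta=0$. Then $z_*=2\Lambda/3$.

In (II), take $m=h^{-1/3}$, $\theta=\infty$ and $\eta=1$. The constant $(4a_*/3)^{1/3}$ solves (3.9), so it equals $z_*$ by (3.10).

In (III), take $m=T^{\gamma/(\gamma+2)}$. □

Keykhaei observed in an example that an uncertain exit-time raises risk. In the setting of Corollary 3.10 it changes the order of magnitude. A forced exit at $T$ leaves a variance of order $T^{-2}$, while a forced exit uniform on $\{1,\dots,T\}$ leaves one of order $T^{-2/3}$.

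## 4. Special cases

### 4.1. Exogenous exit only

Let $D=\emptyset$, let the hazards depend only on time, and let returns be conditionally independent of the next regime. This is the model of [12]. Each $H_n$ is then a strictly convex quadratic in $u$, so $\pi^+=\pi^-$ and no coin is needed. With the coefficients $\alpha_0,\beta_0,\theta_0$ of [12], evaluated at $i_0$,
$$C_0(i_0,w_0;c)=\alpha_0w_0^2-2\beta_0w_0c+(1-\theta_0)c^2 .$$
Formula (2.5) gives
$$c^*=\frac{\mu-\beta_0w_0}{\theta_0},\qquad\mathcal V(\mu)=\alpha_0w_0^2-\mu^2+\frac{(\mu-\beta_0w_0)^2}{\theta_0}.$$
This is Theorem 2.5 of [12], whose parameter $a$ equals $-c^*$.

Under (A1) and (A2), every strategy with mean $\mu$ in this model has variance
$$\sum_np_n\mathbb E(W_n-\mu)^2\ge e_*\mu^2,$$
whatever the horizon and exit law. If $\lambda<1$ and $\mu\neq0$ is fixed, Theorem 3.3 shows that voluntary exit reduces the variance by a factor of order at least $1/\Delta(p)$. This factor tends to infinity whenever $\tau\to\infty$ in probability.

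### 4.2. A riskless asset with unit return

Suppose one asset always returns $1$. Moving all wealth into it has the same effect as leaving, so voluntary exit does not change the frontier.

With independent, identically distributed returns and $\tau=T$, the minimum variance then decays geometrically in $T$ [15]. So the density assumption (A2) cannot simply be dropped from Theorems 3.3 and 3.9.

### 4.3. No regime-switching

With one regime, $\lambda=1/(\mathbf 1'\mathbb E[RR']^{-1}\mathbf 1)$. Thus $\lambda<1$ means that some fully invested portfolio, possibly with short positions, has a return with second moment below one.

For example, take two independent lognormal assets with means $1.02$ and $1.08$ and standard deviations $0.02$ and $0.15$. Then $\lambda\approx0.901$, and Corollary 3.10 applies.

## 5. Numerical example

The following example can be solved by hand. Take one regime, $T=2$, $w_0=\frac12$, no forced exit at time $1$, and voluntary exit permitted at time $1$. In each period one asset returns $2$. The other returns $4$ or $1$, each with probability $\frac12$.

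Here $C_1(w;c)=\frac9{10}(2w-c)^2$. The attainable values of $W_1$ are the pairs with $\frac13W^{\rm up}+\frac23W^{\rm down}=1$. Minimizing the loss under this constraint gives one quadratic for each exit rule.

| Exit at time 1 | Minimum loss |
|---|---|
| never | $\frac{81}{100}(c-2)^2$ |
| only after the low return | $\frac{225}{308}(c-\frac65)^2$ |
| only after the high return | $\frac{18}{19}(c-\frac32)^2$ |
| always | $\frac9{10}(c-1)^2$ |

The function $C_0$ is the least of the four. For $c\ge2$ only the first two matter, and they cross at $c^\circ\approx17.096$. Theorem 2.3 gives the efficient frontier
$$\mathcal V(\mu)=\begin{cases}\frac{81}{19}(\mu-2)^2,&2\le\mu\le\mu_1,\\[2pt] \frac{81}{100}(c^\circ-2)^2-(c^\circ-\mu)^2,&\mu_1\le\mu\le\mu_2,\\[2pt] \frac{225}{83}(\mu-\frac65)^2,&\mu\ge\mu_2,\end{cases}$$
where $\mu_1\approx4.87$ and $\mu_2\approx5.48$.

Without voluntary exit, the first parabola is the whole frontier. At $\mu=10$, voluntary exit lowers the variance from about $272.8$ to about $209.9$.

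The middle arc is efficient and strictly concave, so no problem $P(\omega)$ selects its interior. The equivalence of the three formulations, familiar from the classical theory [15, 18], therefore fails with endogenous exit. The coin is also necessary on this arc. The only optimizers of $A(c^\circ)$ that do not use it have means $\mu_1$ and $\mu_2$.

## References

[1] D.P. Bertsekas, *Nonlinear Programming*, 2nd ed. Athena Scientific (1999).

[2] F.J. Beutler and K.W. Ross, Optimal policies for controlled Markov chains with a constraint. *J. Math. Anal. Appl.* **112** (1985) 236–252.

[3] A. Černý, C. Czichowsky and J. Kallsen, Numeraire-invariant quadratic hedging and mean–variance portfolio allocation. *Math. Oper. Res.* **49** (2024) 752–781.

[4] T. Chen, R. Liu and Z. Wu, Continuous-time mean-variance portfolio selection under non-Markovian regime-switching model with random horizon. arXiv:2205.06434 (2022).

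[5] S. Christensen and K. Lindensjö, On time-inconsistent stopping problems and mixed strategy stopping times. *Stochastic Process. Appl.* **130** (2020). arXiv:1804.07018.

[6] O.L.V. Costa, M.D. Fragoso and R.P. Marques, *Discrete-Time Markov Jump Linear Systems*. Springer (2005).

[7] L.C. Evans, The perturbed test function method for viscosity solutions of nonlinear PDE. *Proc. Roy. Soc. Edinburgh Sect. A* **111** (1989) 359–375.

[8] A. Faller and L. Rüschendorf, On approximative solutions of optimal stopping problems. *Adv. Appl. Probab.* **43** (2011) 1086–1108.

[9] R.A. Horn and C.R. Johnson, *Matrix Analysis*, Chapter 8. Cambridge University Press (1985).

[10] I. Karatzas and H. Wang, Utility maximization with discretionary stopping. *SIAM J. Control Optim.* **39** (2000) 306–329.

[11] A.S. Kechris, *Classical Descriptive Set Theory*. Springer (1995).

[12] R. Keykhaei, Mean-variance portfolio selection with an uncertain exit-time in a regime-switching market. *RAIRO Oper. Res.* **53** (2019) 1171–1186.

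[13] R. Kühne and L. Rüschendorf, Approximation of optimal stopping problems. *Stochastic Process. Appl.* **90** (2000) 301–325.

[14] R. Kühne and L. Rüschendorf, Approximate optimal stopping of dependent sequences. *Teor. Veroyatn. Primen.* **48** (2003) 557–575.

[15] D. Li and W.L. Ng, Optimal dynamic portfolio selection: Multiperiod mean-variance formulation. *Math. Finance* **10** (2000) 387–406.

[16] H. Markowitz, Portfolio selection. *J. Finance* **7** (1952) 77–91.

[17] L. Moser, On a problem of Cayley. *Scripta Math.* **22** (1956) 289–292.

[18] R.C. Merton, An analytic derivation of the efficient portfolio frontier. *J. Financ. Quant. Anal.* **7** (1972) 1851–1872.

[19] J.L. Pedersen and G. Peskir, Optimal mean–variance selling strategies. *Math. Financ. Econ.* **10** (2016) 203–220.

[20] H. Wu and Z. Li, Multi-period mean-variance portfolio selection with Markov regime switching and uncertain time-horizon. *J. Syst. Sci. Complex.* **24** (2011) 140–155.

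[21] H. Wu, Y. Zeng and H. Yao, Multi-period Markowitz's mean-variance portfolio selection with state-dependent exit probability. *Econ. Model.* **36** (2014) 69–78.

[22] S. Yang, A varying terminal time mean-variance model. arXiv:1909.13102 (2019).
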